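# How Many Uphill Steps Does Acceleration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit stabilised methods allow the objective function to increase during their internal stages, and their speed has been attributed to this freedom. This paper determines how much of it a first-order method needs. Call an evaluation uphill if its value exceeds an earlier one. With $N$ evaluations, at most $U$ of them uphill, the best worst-case error on $L$-smooth convex functions is of order $LD^2/(N(U+1))$, where $D$ is the initial distance to a minimiser. On strongly convex functions with condition number $\kappa$, the best error reduction is, up to a constant factor, $\exp(-\Theta(N/\kappa+\sqrt{NU/\kappa}))$. The lower bounds hold for all adaptive and randomised methods, and a simple algorithm attains them. In particular, every method of optimal complexity goes uphill in a fixed fraction of its evaluations on some function. The effect is nonlinear: on quadratics, an explicit Runge–Kutta method with no uphill stage attains the conjugate gradient rate.

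**Keywords:** Runge–Kutta methods · Acceleration · Monotonicity · Oracle complexity

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1.1}$$
where $f$ belongs to the class $\mathcal F_{\ell,L}$ of $\ell$-strongly convex functions with $L$-Lipschitz gradient, $0\le \ell<L$. We write $x_*$ for a minimiser, assumed to exist when $\ell=0$, and set $f_*=f(x_*)$ and $\kappa=L/\ell$.

Along the gradient flow $\dot x=-\nabla f(x)$, the value of $f$ never increases. Gradient descent (GD) with step size $1/L$ inherits this property, but needs on the order of $\kappa$ steps to halve the error. Eftekhari, Vandereycken, Vilmart and Zygalakis [1] discretised the flow with an explicit stabilised method instead. On quadratics, their Runge–Kutta Chebyshev descent (RKCD) needs only about $\sqrt\kappa$ gradient evaluations. They explain the gain by the fact that RKCD gives up monotone decay inside a step and restores it at the end of the step.

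This explanation raises a quantitative question. Must a fast method evaluate $f$ at points that are worse than those it has already seen, and if so, how often? One might expect a few such evaluations to suffice, say one for each restart of a momentum method.

**Contributions.** We determine, up to universal constants, the trade-off between the number of uphill evaluations and the speed of convergence. For convex functions, the factor gained over GD is proportional to one plus the number of uphill evaluations. For strongly convex functions, reducing the error by a factor $e^{-T}$ with at most $U$ uphill evaluations takes
$$N\asymp \sqrt\kappa\,T+\frac{\kappa T^2}{U+T} \tag{1.2}$$
evaluations, for $\kappa$ and $T$ above universal constants. On quadratics we show that no uphill evaluation is needed, even with fixed coefficients. The mechanism proposed in [1] is therefore unavoidable for general objectives, although it can be avoided for the quadratic ones.

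The lower bounds of Nemirovski and Yudin [2], and their exact forms [3, 4], place no restriction on the values visited. They correspond to the endpoint $U=N$ of our results. Monotone and restarted accelerated methods [5, 6, 7] discard bad trial points or react to them, but those points have still been evaluated. Occasional long steps, which need not be descent steps, are known to speed up GD [8, 9], and the best rate obtainable from a prescribed step size schedule has recently been identified [10]. That lower bound concerns GD alone. We know of no earlier complexity bound in terms of the number of uphill evaluations.

Our algorithm is built on Nesterov's estimate sequences [11]. It chooses the weight of a gradient after seeing it, as in [12, 13], and its rejected stages resemble the null steps of bundle methods [14, 15]. Our lower bound starts from a smoothed maximum of functions of hidden directions [2, 16], drawn at random as in [17]. The new ingredients are randomly placed walls that force uphill evaluations, and a nesting of scales that prevents a method from avoiding them by staying high.

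Section 2 defines the model and gives the algorithm. Section 3 treats quadratics, Section 4 general strongly convex functions, and Section 5 convex functions. All proofs are in the appendix.

## 2 Descent with a budget of uphill stages

A scalar example shows the difficulty. Let $f(y)=\frac\ell2y^2$, and suppose that $x>0$ is the smallest point evaluated so far. The function
$$\tilde f(y)=f(y)+\tfrac{L-\ell}2(x-y)_+^2$$
lies in $\mathcal F_{\ell,L}$ and agrees with all the data. For $h>0$ we have $\tilde f(x-hf'(x))\le\tilde f(x)$ only if $h\le 2/L$. A method that must never go uphill is thus subject to the step size restriction of the explicit Euler method, whatever it remembers. A longer step risks hitting such a wall. On the other hand, hitting a wall gives information, and the question is how much.

An *$N$-stage method* starts from a given $x_0$ and chooses stages $x_1,\dots,x_N$. It receives $f(x_k)$ and $\nabla f(x_k)$ for $k=0,\dots,N$, and returns a point $\hat x$. Each choice may be any measurable function of the previous answers, the parameters of the problem class, and a random seed. Every evaluation counts as a stage, including the trial points of a line search. We say that stage $k\ge1$ is
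$$\textit{uphill}\ \text{ if } f(x_k)>\min_{j<k}f(x_j),\qquad \text{an }\textit{ascent}\ \text{ if } f(x_k)>f(x_{k-1}).$$
Every ascent is uphill. A method may stop early, since repeating its best stage creates neither. Throughout, $N\ge1$ and $0\le U\le N$ are integers.

**Algorithm 1** (Descent with at most $U\geq1$ uphill stages)

**Input:** $\ell$, $L$, budgets $N\ge U\ge1$, an initial point $x_0$ and an initial weight $\alpha_0>0$.

**Body:** Set $t=\sqrt{U/N}$, $\alpha=\alpha_0$, $\gamma=1$, $z=x_0$, and
$$b=x_0-\tfrac1L\nabla f(x_0),\qquad \varphi=f(x_0)-\tfrac1{2L}\|\nabla f(x_0)\|^2.$$
For $k=1,2,\dots$, until $N$ stages have been made or $U$ have been rejected, **repeat**:

- Set $\tau=t\sqrt{\gamma/(L\alpha)}$ and $x_k=(b+\tau z)/(1+\tau)$. Evaluate $f(x_k)$ and $g=\nabla f(x_k)$.
- If $f(x_k)\le\varphi$, *accept*: set $t_k=t$, $b=x_k-g/L$ and $\varphi=f(x_k)-\|g\|^2/(2L)$.
- Otherwise *reject*: set $t_k=1/t$, and keep $b$ and $\varphi$.
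- With $a=t_k\sqrt{\gamma\alpha/L}$, update
$$z\leftarrow\frac{\gamma z+a\ell x_k-ag}{\gamma+a\ell},\qquad \gamma\leftarrow\gamma+a\ell,\qquad \alpha\leftarrow\alpha+a.$$

**Output:** $\hat x=b$.

**Proposition 1.** *For every $f\in\mathcal F_{\ell,L}$, Algorithm 1 has at most $U$ uphill stages and ends with $\sum_k t_k\ge\sqrt{NU}$. If $\alpha$ is its final weight, then*
$$\alpha\,(f(\hat x)-f_*)\le\alpha_0\,(f(x_0)-f_*)+\tfrac12\|x_0-x_*\|^2. \tag{2.1}$$

For $t=1$ this is an ordinary accelerated method. For $t<1$ an accepted stage is worth only $t$ accelerated steps, but a rejected one is worth $1/t$. Sections 4 and 5 show that this rate of exchange is optimal.

## 3 Strongly convex quadratic

We first consider
$$f(x)=\tfrac12x^TAx-v^Tx, \tag{3.1}$$
with $A$ symmetric and its spectrum in $[\ell,L]$, $\ell>0$. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Proposition 2.** *There are coefficients $a_{ji}$, depending only on $\ell$ and $L$, such that for every $f$ of the form (3.1) the stages*
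$$x_{j+1}=x_j-\sum_{i=0}^ja_{ji}\nabla f(x_i)$$
*satisfy $f(x_{j+1})\le f(x_j)$ and*
$$f(x_j)-f_*\le\big(6+2(1-q)^2j^2\big)^2q^{2j}\,(f(x_0)-f_*),\qquad j\ge0.$$

Stopping at $j=s$ gives an explicit $s$-stage Runge–Kutta step. Its effective rate tends to the conjugate gradient rate $q^2$ as $s\to\infty$. The construction rests on the classical expansion of the Poisson kernel in Fejér kernels [18, Ch. V]. Monotonicity is meant here in the stage index; stability polynomials that are monotone in their argument are studied in [19].

## 4 General strongly convex objective functions

For general objectives the conclusion is quite different. Define
$$\Lambda=\max\Big\{\frac N\kappa,\ \sqrt{\frac{NU}\kappa}\Big\}.$$

**Proposition 3.** *There are universal constants $c,C,\kappa_0>0$ such that the following hold for $\ell>0$.*

*(i) There is a deterministic $N$-stage method which, for every $f\in\mathcal F_{\ell,L}$, has at most $U$ uphill stages and satisfies*
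$$f(\hat x)-f_*\le 2^{1-\Lambda}(f(x_0)-f_*).$$

*(ii) Let $\kappa\ge\kappa_0$, and let $d$ be sufficiently large in terms of $N,U,\kappa$. Consider any randomised $N$-stage method whose expected number of uphill stages is at most $U$ for every $f\in\mathcal F_{\ell,L}$. Then for some $f\in\mathcal F_{\ell,L}$,*
$$\mathbb E f(\hat x)-f_*\ge c\,e^{-C\Lambda}(f(x_0)-f_*)>0.$$

Solving $\Lambda\asymp T$ for $N$, with $U$ replaced by $\min\{U,N\}$, gives (1.2). A bounded number of uphill stages per halving of the error therefore gives no acceleration, and the optimal complexity $\sqrt\kappa\,T$ requires $U\asymp N$. For instance, suppose that an explicit Runge–Kutta step with $O(\sqrt\kappa)$ stages reduces the error by a sufficiently small fixed factor on all of $\mathcal F_{\ell,L}$. Then, for large $\kappa$, a fixed fraction of its internal stages are uphill on some function.

The hard function is a valley with many straight stretches. Each stretch has a wall at a random position, and the next direction can be learnt only by touching that wall. A method must either approach the wall in short steps or accept a fixed probability of going uphill.

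## 5 Convex objective functions

For $\ell=0$ the lower bound holds even if only ascents are counted, so both ways of counting lead to the same answer. Let $\mathcal F_{0,L}(D)$ consist of the functions in $\mathcal F_{0,L}$ with a minimiser within distance $D$ of $x_0$.

**Proposition 4.** *There is a universal constant $c>0$ such that the following hold.*

*(i) There is a deterministic $N$-stage method which, for every $f\in\mathcal F_{0,L}(D)$, has at most $U$ uphill stages and satisfies*
$$f(\hat x)-f_*\le\frac{12\,LD^2}{N(U+1)}.$$

*(ii) Let $d$ be sufficiently large in terms of $N$ and $U$. Consider any randomised $N$-stage method whose expected number of ascents is at most $U$ for every $f\in\mathcal F_{0,L}(D)$. Then for some such $f$,*
$$\mathbb Ef(\hat x)-f_*\ge\frac{c\,LD^2}{N(U+1)}.$$

Thus a rate $O(N^{-1-p})$, with $0<p\le1$, needs on the order of $N^p$ ascents in the worst case, and this many suffice. No restart rule, line search or randomisation can keep the rate $O(N^{-2})$ while making ascents rare.

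**Remark 5.1.** If only ascents are counted in Proposition 3(ii), our proof gives the weaker bound with $\Lambda$ replaced by $\max\{N/\kappa,(NU^2/\kappa)^{1/3}\}$. We do not know the sharp trade-off for ascents when $\ell>0$.

## 6 Conclusion

The number of uphill evaluations determines, up to constants, how much faster than GD a first-order method can be. The constants in our lower bounds have not been optimised, and the bounds require large dimension. Sharp constants, the trade-off in fixed dimension, and the question in Remark 5.1 remain open. Algorithm 1 compares function values, and it would also be interesting to know whether a Runge–Kutta method with fixed coefficients can attain the same trade-off.

## A Proof of the main results

**Proof of Proposition 1.** By induction, $\varphi$ is at most every value evaluated so far. Hence only rejected stages can be uphill. At termination there have been either $N$ stages with $t_k\ge t$ or $U$ stages with $t_k=1/t$. In both cases $\sum t_k\ge\sqrt{NU}$.

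Smoothness gives $f(b)\le\varphi$, so (2.1) follows if
$$\Psi=\alpha(\varphi-f_*)+\tfrac\gamma2\|z-x_*\|^2$$
never increases. Consider one stage $y=x_k$, put $\Delta=f(y)-\varphi$, and mark updated quantities with a prime. Let $x$ be the last accepted stage before $y$, or $x_0$ if there is none. We use the inequality [11, Theorem 2.1.5]
$$f(x)\ge f(y)+\langle g,x-y\rangle+\tfrac1{2L}\|\nabla f(x)-g\|^2.$$
Since $y-b=\tau(z-y)$, it can be rewritten as
$$\tau\langle g,z-y\rangle\ge\Delta+\tfrac1{2L}\|g\|^2. \tag{A.1}$$

Let $m=(\gamma z+a\ell y)/\gamma'$, so that $z'=m-ag/\gamma'$ and $m-y=(\gamma/\gamma')(z-y)$. Convexity of the squared norm and strong convexity of $f$ give
$$\begin{aligned}
\tfrac{\gamma'}2\|z'-x_*\|^2&=\tfrac{\gamma'}2\|m-x_*\|^2-a\langle g,m-x_*\rangle+\tfrac{a^2}{2\gamma'}\|g\|^2\\
&\le\tfrac\gamma2\|z-x_*\|^2-a(f(y)-f_*)-\tfrac{a\gamma}{\gamma'}\langle g,z-y\rangle+\tfrac{a^2}{2\gamma'}\|g\|^2\\
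&\le\tfrac\gamma2\|z-x_*\|^2-a(f(y)-f_*)-\tfrac{a\gamma}{\gamma'\tau}\Delta.
\end{aligned}$$
The last line uses (A.1) and $a\le t^{-1}\sqrt{\gamma\alpha/L}=\gamma/(L\tau)$.

If the stage is rejected, then $\Delta>0$ and $\varphi'=\varphi$, so $\Psi'-\Psi\le-a\Delta\le0$. If it is accepted, then $\Delta\le0$, $\varphi'\le f(y)$ and $a=\tau\alpha$, so $\Psi'-\Psi\le\alpha(1-\gamma/\gamma')\Delta\le0$. ∎

**Proof of Proposition 2.** For $\lambda\in[\ell,L]$ put $x=(L+\ell-2\lambda)/(L-\ell)\in[-1,1]$. With $T_i$ the Chebyshev polynomials, define
$$P=1-2qx+q^2=\frac{4q\lambda}{L-\ell},\qquad F_i=\frac{1-T_{i+1}(x)}{1-x}.$$
The polynomial $F_i$ has degree $i$ and satisfies $0\le F_i\le(i+1)^2$. From $\sum_{k\geq0} q^kT_k=(1-qx)/P$ we obtain $\sum_{i\geq0}q^iF_i=(1+q)/((1-q)P)$. Hence
$$R_j:=1-\frac{1-q}{1+q}P\sum_{i<j}q^iF_i=\frac{1-q}{1+q}P\sum_{i\ge j}q^iF_i$$
has degree exactly $j$ in $\lambda$, and $0\le R_{j+1}\le R_j$ on $[\ell,L]$. Since $P=(1-q)^2+2q(1-x)$, we have $PF_i\le(1-q)^2(i+1)^2+4q$. Therefore
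$$R_j\le q^j(1-q)\sum_{k\ge0}q^k\big(2+2(1-q)^2j^2+2(1-q)^2(k+1)^2\big)\le\big(6+2(1-q)^2j^2\big)q^j.$$

The polynomial $(R_j-R_{j+1})/\lambda$ has degree $j$, so it equals $\sum_{i\le j}a_{ji}R_i$ for some $a_{ji}$. With these coefficients, induction gives $x_j-x_*=R_j(A)(x_0-x_*)$. Diagonalising $A$ proves both claims. ∎

The lower bounds follow from the next lemma, which is proved after them.

**Lemma 1.** *There is a universal constant $\theta\ge4$ with the following property. Let*
$$0<\delta\le2^{-7},\qquad 0\le\mu\le\frac\delta{128},\qquad L\ge\frac{\theta^3}\delta,\qquad B=\Big\lceil\max\Big\{\frac1\delta,\ 10U,\ \frac{5\theta^2N}{L\delta}\Big\}\Big\rceil .$$
*Put $\ell=\mu L/(\mu+L)$. Let $\mathcal C$ be the set of $f\in\mathcal F_{\ell,L}$ with $f(0)-f_*\le1$ and a minimiser of norm at most $2/\sqrt\delta$. Let $d$ be sufficiently large. If a randomised $N$-stage method started at $0$ has at most $U$ uphill stages in expectation for each $f\in\mathcal C$, then*
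$$\mathbb Ef(\hat x)-f_*\ge\tfrac14e^{-3B\delta}\quad\text{for some }f\in\mathcal C.$$
*If $\mu\le\delta^2$, the same holds with ascents in place of uphill stages.*

Below we write $V=\max\{U,1\}$, so that $V\le N$.

**Proof of Proposition 3 and Remark 5.1.** (i) If $N>\kappa U$, then $\Lambda=N/\kappa$. GD with step size $1/L$ has no uphill stage and reduces the error by $(1-1/\kappa)^N\le2^{-\Lambda}$.

Otherwise run Algorithm 1 with $\alpha_0=1/\ell$. Then $\gamma=\ell\alpha$ throughout, and stage $k$ multiplies $\alpha$ by $1+t_k/\sqrt\kappa$. Since $t_k\le\sqrt\kappa$, this factor is at least $2^{t_k/\sqrt\kappa}$. The final weight is thus at least $2^\Lambda/\ell$, while the right side of (2.1) is at most $2(f(x_0)-f_*)/\ell$.

(ii) By translation and scaling, only $\kappa$ matters. Take $\kappa_0=1+2^{21}\theta^3$ and apply Lemma 1 with
$$\delta=\min\Big\{2^{-7},\Big(\frac{128\,\theta^3N}{(\kappa-1)V}\Big)^{1/2}\Big\},\qquad\mu=\frac\delta{128},\qquad L=(\kappa-1)\mu.$$
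Then $L\delta\ge\theta^3$ and $L/\ell=\kappa$. Moreover,
$$B\delta\le2+10U\delta+5\theta^2N/L=O\big(1+N/\kappa+\sqrt{NV/\kappa}\big)=O(1+\Lambda).$$

For Remark 5.1, take instead $\delta=\min\{2^{-7},\theta(N/((\kappa-1)V))^{1/3}\}$, $\mu=\delta^2$ and $L=(\kappa-1)\mu$. Again $L\delta\ge\theta^3$, and now $B\delta=O(1+N/\kappa+(NU^2/\kappa)^{1/3})$. ∎

**Proof of Proposition 4.** (i) Let $n=\lceil N/2\rceil$, $m=N-n$ and $U'=\min\{U,m\}$. Make $n$ steps of GD with step size $1/L$. These decrease $f$ and satisfy
$$f(x_{k+1})-f_*\le\tfrac L2\big(\|x_k-x_*\|^2-\|x_{k+1}-x_*\|^2\big).$$
Summing gives $\frac nL(f(x_n)-f_*)+\frac12\|x_n-x_*\|^2\le\frac12D^2$.

Set $\alpha_0=n/L$. If $U'=0$, return $x_n$. Otherwise run Algorithm 1 from $x_n$ with budgets $m$ and $U'$. In both cases $f(\hat x)-f_*\le LD^2/(2\omega^2)$, where $\omega=\sqrt{L\alpha}$ is computed from the final weight.

Each stage changes $\omega^2$ to $\omega^2+t_k\omega$. As $t_k\le\sqrt m\le\omega$, it increases $\omega$ by at least $(\sqrt2-1)t_k$. Since $U'\ge mU/N$ and $m^2/N\ge N/4-1/2$, the final value satisfies
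$$\omega^2\ge n+\frac{mU'}6\ge\frac N2+\frac{NU}{24}-\frac U{12}\ge\frac{N(U+1)}{24}.$$

(ii) Apply Lemma 1 with $\mu=0$, $\delta=1/(128V)$ and $L=128\theta^3N$. Then $B\delta=1$ and $D^2=512V$. The error is at least $e^{-3}/4$, a universal multiple of $LD^2/(NV)$. Scaling gives the result for all $L$ and $D$. ∎

**The hard functions.** Split the coordinates of $\mathbb R^d$ into $2B+2$ groups, each of size at least $d'$. Let $e_j$ be a uniformly random coordinate vector from group $j$. For $1\le n\le B+1$ put $\rho_n=(1-\delta)^{n-1}$, and let $\xi_n$ be uniform on $[\delta\rho_n/4,\delta\rho_n/2]$. All these variables are independent. Set
$$\nu=\sqrt{\delta/32},\qquad u_n(y)=\langle e_{2n-1},y\rangle,\qquad w_n(y)=\langle e_{2n},y\rangle,\qquad c_n=\sum_{k<n}\rho_k(e_{2k-1}+e_{2k}),$$
and define the convex functions
$$\begin{aligned}
p_n&=\rho_n-u_n+\theta\,(u_n-w_n-\xi_n)_+, & r_n&=\nu\|y-c_n\|-\rho_n/4,\\
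G_n&=\max\{0,\ p_k,\ r_k: k\le n\}, & \Phi_n&=\rho_nG_n+\tfrac\mu2\|y-c_n\|^2-\rho_n^2/16.
\end{aligned}$$
The last term of $p_n$ is the $n$th *wall*. Let $H_{2n}=\max_{k\le n}\Phi_k$, and let $H_{2n-1}$ be the same function with the $n$th wall omitted. Then $H_1\le\dots\le H_{2B+2}=:H$. The function $H_i$ depends only on $e_1,\dots,e_i$ and on those $\xi_n$ with $2n\le i$.

Define the Moreau envelopes
$$f_i(x)=\min_y\big\{H_i(y)+\tfrac L2\|x-y\|^2\big\},\qquad f=f_{2B+2},$$
and let $y_i(x)$ be the minimising point. We use the following standard facts [20]. The function $f_i$ is convex and has the same minimum and minimisers as $H_i$. Its gradient is $L$-Lipschitz and equals $L(x-y_i(x))\in\partial H_i(y_i(x))$. Its conjugate is $H_i^*+\|\cdot\|^2/(2L)$. As $H_i$ is $\mu$-strongly convex, $f_i\in\mathcal F_{\ell,L}$.

At $\bar y=c_{B+2}$ we have $\|\bar y-c_n\|^2\le2\rho_n^2/\delta$. Hence $G_n(\bar y)=0$ and $\Phi_n(\bar y)\le0$ for all $n$, and $-1/16\le f_*\le0$. A minimiser satisfies $r_1\le1/16$, so its norm is at most $5/(16\nu)<2/\sqrt\delta$. We shall see that $f(0)\le H(0)=15/16$. Thus $f\in\mathcal C$, and likewise each $f_i\in\mathcal C$.

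Say that $x$ has *rank at most $i$* if $|\langle e_j,x\rangle|\le\eta\|x\|$ for all $j>i$.

**Lemma 2.** *There is a universal constant $C_1$ such that the following holds whenever $\theta$ exceeds a universal constant and $\eta>0$ is small enough in terms of $\theta,\delta,L,B$. We have $H(0)=15/16$. If $x$ has rank at most $i$, where $0\le i\le2B$, then:*

*(a) $f(x)=f_{i+1}(x)$.*

*(b) If $i=2n$, then $f(x)\ge(\frac{15}{16}-\delta)\rho_{n+1}^2$.*

*(c) If $i=2n\ge2$ and $f(x)>f_i(x)$, then $f(x)\le(\frac{15}{16}+2\delta+32\mu/\delta)\rho_{n+1}^2$.*

*(d) If $i=2n-1$ and $f_i(x)<f(x)\le2\rho_n^2$, then*
$$|f(x)-Q_n(x)+\theta\rho_n\xi_n|\le C_1\theta^2\rho_n^2/L,$$
*where the function $Q_n$ depends only on $e_1,\dots,e_{2n-1}$ and $\xi_1,\dots,\xi_{n-1}$.*

Part (a) says that directions are discovered one at a time. By (b) and (c), a stretch of the valley can be discovered only from about its own height. By (d), the value seen on first touching a wall is essentially an affine function of the wall's position.

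**Proof of Lemma 1.** Let $x_0,\dots,x_N$ be the stages of the method on $f$, and put $x_{N+1}=\hat x$. Let $x^i_k$ be the corresponding points for $f_i$, with the same seed.

Let $E$ be the event that $x^i_k$ has rank at most $i$ for all $i$ and $k$. For $j>i$, the vector $e_j$ is independent of $x_k^i$. At most $\eta^{-2}$ coordinates of a vector $x$ exceed $\eta\|x\|$ in modulus. Hence
$$\Pr(E^c)\le(2B+2)^2(N+2)/(\eta^2d')\le1/6$$
for large $d'$.

Put $k_0=0$. For $i\ge1$ let $k_i$ be the first $k\le N$ with $f(x_k)>f_i(x_k)$, or $\infty$ if there is none. These times are nondecreasing in $i$. Since $f-f_i$ is nonnegative and differentiable, equal values imply equal gradients. Therefore $x_k=x_k^i$ for $k\le k_i$. On the event $E'=E\cap\{k_{2B}\le N\}$, Lemma 2(a) gives
$$0=k_0<k_1<\dots<k_{2B}\le N.$$
We show that $\Pr(E')\le1/2$.

On $E'$ consider the disjoint windows $I_n=\{k_{2n-2},\dots,k_{2n-1}\}$, $1\le n\le B$. Let $\overline F_n$ and $\underline F_n$ be the values of $f$ at the first and last stages of $I_n$. Lemma 2(b,c) and $f(0)\le15/16$ give
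$$\overline F_n\le\big(\tfrac{15}{16}+2\delta+32\mu/\delta\big)\rho_n^2\le2\rho_n^2,\qquad \underline F_n\ge\big(\tfrac{15}{16}-3\delta\big)\rho_n^2\ge\tfrac12\rho_n^2. \tag{A.2}$$
Put $S=L\delta/\theta^2$. Assign to each window the first of the following labels that applies.

1. *Charged:* it contains an uphill stage, or an ascent if ascents are being counted.
2. *Long:* $k_{2n-1}-k_{2n-2}>S$.
3. *Steep:* $\overline F_n-\underline F_n>40\delta\rho_n^2$.
4. *Lucky:* none of the above.

The expected number of charged windows is at most $U\le B/10$. There are at most $N/S\le B/5$ long windows.

If $\mu\le\delta^2$, then (A.2) excludes steep windows. Otherwise uphill stages are being counted, and every value in an uncharged window is at most all earlier values. The intervals $(\underline F_n,\overline F_n)$ of the steep windows are then disjoint subsets of $[\rho_B^2/2,2]$. Each has $\log(\overline F_n/\underline F_n)\ge20\delta$ by (A.2), while $\log(4/\rho_B^2)\le4B\delta$ because $B\delta\ge1$. So there are at most $B/5$ steep windows.

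It remains to bound the probability that $E'$ holds and $I_n$ is lucky. Condition on the seed, on $e_1,\dots,e_{2n-1}$ and on $\xi_1,\dots,\xi_{n-1}$. This fixes the points $x_k^{2n-1}$ and the values $v_k=f_{2n-1}(x_k^{2n-1})$. It also fixes the first index $\sigma$ with $v_\sigma>f_{2n-2}(x_\sigma^{2n-1})$, where we set $\sigma=0$ if $n=1$. On $E'$ this index exists and equals $k_{2n-2}$.

Suppose that $I_n$ is lucky and ends at $k$. Then $\sigma<k\le\sigma+S$, and $f(x_j)=v_j$ for $j<k$. Moreover $f(x_k)$ lies in
$$J_k=\Big(v_k,\ \min_{\sigma\le j<k}v_j\Big]\cap\big[v_\sigma-40\delta\rho_n^2,\ v_\sigma\big].$$
The intervals $J_k$, some of which may be empty, are fixed by the conditioning. They are disjoint, so their total length is at most $40\delta\rho_n^2$. By Lemma 2(d), $\theta\rho_n\xi_n$ lies within $C_1\theta^2\rho_n^2/L$ of the interval $Q_n(x_k^{2n-1})-J_k$. It therefore belongs to a fixed set of measure at most
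$$40\delta\rho_n^2+2SC_1\theta^2\rho_n^2/L=(40+2C_1)\delta\rho_n^2.$$
But $\theta\rho_n\xi_n$ is still uniform on an interval of length $\theta\delta\rho_n^2/4$. We fix $\theta\ge20(40+2C_1)$, large enough also for Lemma 2. The probability in question is then at most $1/5$.

On $E'$, at least $3B/5$ windows are charged or lucky. Taking expectations gives $\frac35B\Pr(E')\le B/10+B/5$, that is, $\Pr(E')\le1/2$.

So with probability at least $1/3$, $E$ holds and $k_{2B}=\infty$. In that case $\hat x=x_{N+1}^{2B}$ has rank at most $2B$, and Lemma 2(b) gives
$$f(\hat x)-f_*\ge\tfrac34(1-\delta)^{2B}\ge\tfrac34e^{-3B\delta}.$$
The claimed bound holds on average over $f$, and hence for some $f$. ∎

**Proof of Lemma 2.** Here $C$ denotes universal constants that do not depend on $\theta$. We first establish four facts.

*Step 1: consecutive pieces.* At every point $y$,
$$p_n\ge\rho_n-u_n,\qquad p_n\ge\rho_n-w_n-\xi_n\ge-w_n. \tag{A.3}$$
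Hence
$$\|y-c_{n+1}\|^2=\|y-c_n\|^2+2\rho_n(\rho_n-u_n-w_n)\le\|y-c_n\|^2+4\rho_nG_n.$$
Since $\nu\|y-c_n\|\le G_n+\rho_n/4$, it follows that $\nu\|y-c_{n+1}\|\le G_n+\rho_n/4+2\nu^2\rho_n$. Thus
$$r_{n+1}\le G_n+\delta\rho_n/2. \tag{A.4}$$
If $G_n\ge\max\{p_{n+1},\rho_{n+1}\}$, then $G_{n+1}\le G_n+\delta\rho_n/2$, and
$$\Phi_{n+1}-\Phi_n\le-\delta\rho_nG_n+\tfrac12\delta\rho_n\rho_{n+1}+2\mu\rho_nG_n+\tfrac18\delta\rho_n^2\le\delta\rho_nG_n\big(-1+\tfrac12+\tfrac1{64}+\tfrac14\big).$$
We have proved
$$G_n(y)\ge\max\{p_{n+1}(y),\rho_{n+1}\}\quad\Longrightarrow\quad\Phi_{n+1}(y)\le\Phi_n(y). \tag{A.5}$$

*Step 2: hidden pieces are inactive.* Let $i\ge1$ and $n=\lceil i/2\rceil$. We claim that $H(y)=H_i(y)$ whenever
$$|\langle e_j,y\rangle|\le\eta(1+2\|y\|)\quad(j>i),\qquad|\langle e_i,y\rangle|\le\eta(1+2\|y\|)+\theta\rho_n/L. \tag{A.6}$$

Suppose first that $\nu\|y\|>2$. For $m>n$, and also for $m=n$ if $i$ is odd, we have for small $\eta$
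$$p_m\le1+3\theta\eta(1+2\|y\|)+2\theta^2/L\le\nu\|y\|-\tfrac14=r_1.$$
So $H_i(y)=H_{2n}(y)$. As $r_1>1$, (A.5) applies at every index $m\ge n$, and the claim follows.

Suppose next that $\nu\|y\|\le2$. Then $\eta(1+2\|y\|)\le\eta_0:=\eta(1+4/\nu)$, which we may take as small as we wish. Also $\theta\rho_n/L\le\delta\rho_n/16$. All walls with $m>n$ vanish at $y$, and so does the $n$th wall if $i$ is odd. Hence $H_i(y)=H_{2n}(y)$, and $p_m\le\rho_m+\eta_0$ for $m>n$. For either parity of $i$ we have $w_n\le\delta\rho_n/8$, so (A.3) gives
$$G_n\ge(1-5\delta/8)\rho_n\ge\rho_{n+1}+\eta_0.$$
Again (A.5) applies at every $m\ge n$, which proves the claim. In particular, $H(0)=H_1(0)=15/16$.

*Step 3: proximal points.* Let $n=\lceil i/2\rceil$, $y=y_i(x)$ and $g=L(x-y)$. The vector $g$ is a convex combination of subgradients of the active pieces $\Phi_k$, $k\le n$. Here and in Step 4 the $n$th wall is omitted if $i$ is odd. Each $G_k$ is $\sqrt2\,\theta$-Lipschitz, so $\|g\|\le2\theta+\mu\|y\|$, and hence $\|x\|\le1+2\|y\|$.

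For $j\ge i$, the centres $c_1,\dots,c_n$ are orthogonal to $e_j$. If $\langle e_j,y\rangle\ne0$, the norm terms therefore contribute to $\langle e_j,g\rangle$ with the sign of $\langle e_j,y\rangle$. The only other contribution comes from $\rho_np_n$. It vanishes for $j>i$ and has modulus at most $\theta\rho_n$ for $j=i$. Since $x=y+g/L$,
$$|\langle e_j,y\rangle|\le|\langle e_j,x\rangle|\quad(j>i),\qquad|\langle e_i,y\rangle|\le|\langle e_i,x\rangle|+\theta\rho_n/L.$$
Consequently, if $x$ has rank at most $i$, then $y_{i+1}(x)$ satisfies (A.6) with index $i+1$. So does $y_i(x)$ when $i\geq1$.

*Step 4: slopes at low points.* Let $n=\lceil i/2\rceil$ and suppose that $H_i(y)\le2\rho_n^2$. Then $G_k\le G_n\le3\rho_n$ for $k\le n$. Since $\mu\le\nu^2/4$, an active piece $\Phi_k$ satisfies
$$-\tfrac1{16}\rho_n^2\le\Phi_n\le\Phi_k\le3\rho_k\rho_n+\tfrac18(3\rho_n+\rho_k/4)^2-\tfrac1{16}\rho_k^2.$$
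The coefficient of $\rho_k^2$ on the right is negative, so $\rho_k\le C\rho_n$. The subgradients of $\Phi_k$ have norm at most $\sqrt2\,\theta\rho_k+\mu\|y-c_k\|$, and $\mu\|y-c_k\|\le G_k+\rho_k/4$. Therefore
$$\|g\|\le C\theta\rho_n\ \ \text{for all }g\in\partial H_i(y),\qquad\mu\|y-c_n\|\le4\rho_n,\qquad\nu\|y\|\le4. \tag{A.7}$$

We now prove the four assertions.

(a) Let $y=y_{i+1}(x)$. Steps 2 and 3 give $H(y)=H_{i+1}(y)$. Thus
$$f(x)\le H(y)+\tfrac L2\|x-y\|^2=f_{i+1}(x)\le f(x).$$

(b) We have $H\ge h$, where
$$h=\rho_{n+1}\max\{\rho_{n+1}-u_{n+1},\ r_1\}-\rho_{n+1}^2/16.$$
Since $h$ is $\rho_{n+1}$-Lipschitz, $f(x)\ge h(x)-\rho_{n+1}^2/(2L)$. If $\nu\|x\|>2$, then $r_1(x)>1$. Otherwise $u_{n+1}(x)\le2\eta/\nu$. In both cases (b) follows.

(c) Let $y=y_i(x)$. Since $f(x)>f_i(x)$, we have $H(y)>H_i(y)$. By Steps 2 and 3, this means that $H(y)=\Phi_{n+1}(y)>\Phi_n(y)$. So the hypothesis of (A.5) fails. As in Step 2, this forces $\nu\|y\|\le2$, and then
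$$G_n\le\max\{p_{n+1},\rho_{n+1}\}\le\rho_{n+1}+\eta_0.$$
By (A.4), $G_{n+1}\le(1+\delta)\rho_{n+1}$. Using $\nu\|y-c_{n+1}\|\le G_{n+1}+\rho_{n+1}/4$, we obtain
$$H(y)\le\big(\tfrac{15}{16}+\delta+32\mu/\delta\big)\rho_{n+1}^2.$$
In particular $H_i(y)\le2\rho_n^2$. By (A.7) and $L\ge\theta^3/\delta$,
$$\tfrac L2\|x-y\|^2\le C\theta^2\rho_n^2/L\le\delta\rho_{n+1}^2$$
once $\theta$ is large. Adding the last two bounds proves (c).

(d) We have $H_{2n}=\max\{H_{2n-1},W\}$, where
$$W(y)=\rho_n\big(\rho_n-u_n+\theta(u_n-w_n-\xi_n)\big)+\tfrac\mu2\|y-c_n\|^2-\rho_n^2/16.$$
Let $y=y_i(x)$ and $g=L(x-y)$. As in (c), $H(y)=H_{2n}(y)>H_i(y)$, so $H(y)=W(y)$. Also $H_i(y)\le f_i(x)\le2\rho_n^2$, so (A.7) bounds both $\|g\|$ and $\|\nabla W(y)\|$ by $C\theta\rho_n$. Since $H$ lies above the tangent plane of $W$ at $y$,
$$W(y)+\frac{\langle\nabla W(y),g\rangle}L-\frac{\|\nabla W(y)\|^2}{2L}\le f(x)\le W(y)+\frac{\|g\|^2}{2L}.$$
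Hence $|f(x)-W(y)|\le C\theta^2\rho_n^2/L$.

Put $Q_n(x)=W(y)+\theta\rho_n(w_n(y)+\xi_n)$. The terms involving $e_{2n}$ and $\xi_n$ cancel, so $Q_n$ has the stated dependence. Finally, Step 3 and (A.7) give $|w_n(y)|\le\eta(1+8/\nu)$, which is at most $\theta\rho_n/L$ for small $\eta$. This proves (d). ∎

## References

1. A. Eftekhari, B. Vandereycken, G. Vilmart, K. C. Zygalakis. Explicit stabilised gradient descent for faster strongly convex optimisation. *BIT* 61, 2021. arXiv:1805.07199.
2. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
3. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39, 2017.
4. Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68, 2022.
5. A. Beck, M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.* 18, 2009.
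6. B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 2015.
7. P. Giselsson, S. Boyd. Monotonicity and restart in fast gradient methods. *Proc. IEEE CDC*, 2014.
8. B. Grimmer. Provably faster gradient descent via long steps. *SIAM J. Optim.* 34, 2024.
9. J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.
10. Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
11. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
12. D. Drusvyatskiy, M. Fazel, S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28, 2018.
13. B. Grimmer, K. Shu, A. L. Wang. Beyond minimax optimality: a subgame perfect gradient method. Preprint, 2024.
14. P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* 3, 1975.
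15. M. Díaz, B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM J. Optim.* 33, 2023.
16. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
17. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
18. A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, 1959.
19. B. Faleichik, A. Moisa. Explicit Runge–Kutta–Chebyshev methods of second order with monotonic stability polynomial. arXiv:2504.00323, 2025.
20. H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
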